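# A Poisson Law for the Polar Decomposition of Large Square QAM Constellations, with Applications to Partially Coherent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—The polar decomposition of mutual information into an amplitude term, a phase term and two mixed terms is evaluated for equiprobable square $M$-QAM as $M\to\infty$. For the additive white Gaussian noise (AWGN) channel, all four terms are obtained with an error that vanishes uniformly in the signal-to-noise ratio (SNR). The ring structure of the constellation enters through a single Poisson variable with mean $\ln\ln M+c$, where $c\approx1.17$. The phase term saturates at this mean, while the first mixed term reaches asymptotically half of $\log_2M$. With memoryless wrapped Gaussian phase noise of any strength, three of the terms are obtained to the same accuracy, and the information rate to within a bounded number of bits. When the additive noise is negligible, the rate loss caused by phase noise with parameter $(\ln M)^{-\beta}$ vanishes if and only if $\beta>\ln2$.

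## I. Introduction

A quadrature amplitude modulation (QAM) constellation is designed in Cartesian coordinates, but an envelope detector or a receiver with a noisy oscillator sees it as a set of concentric rings. The radii of the rings, and the number and positions of the points on them, are dictated by the ways in which integers can be written as sums of two squares.

Information rates of amplitude and phase modulation were compared as early as 1953 [2]. Goebel, Essiambre, Kramer, Winzer and Hanik [1] combined the two in an exact four-term decomposition. They showed that a Gaussian input divides its information about evenly between the amplitude and phase terms at high SNR. They also computed the terms numerically for QAM with up to 1024 points, and found a significant mixed term. This suggests a question: what does the decomposition of QAM look like when the constellation is large?

The available asymptotic results do not answer it. Amplitude-phase splittings have been used to bound the capacities of phase noise channels, where the input may be chosen freely [4], [5], and the optimal input of the partially coherent channel consists of continuous rings [3]. Large discrete constellations have been analyzed on the coherent channel [6], [7], where the rings play no role. Under phase noise they are usually evaluated numerically, e.g., [8]. We know of no earlier asymptotic formula for the polar terms of QAM, even for their saturation levels.

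The closest mathematical work is in number theory. Weighted Erdős–Kac theorems describe the number of prime factors of an integer drawn with a divisor-like weight [10]. Lattice points on typical circles are equidistributed [11], [12], and their spacings follow Poisson statistics [13]. Sun [14] found a Gaussian transition for divisor functions in almost all very short intervals. We need estimates of all three kinds, in forms strong enough to control entropies at every noise level.

We state and discuss the decomposition in Section II and derive it in Section III. Section IV gives the information rate of QAM on partially coherent channels. The lattice point estimates are proved in Appendices A and B.

## II. A Poisson Law for the Polar Decomposition

Let $M=L^2$ with $L$ even, and let $X$ be uniform on the points $u+iv$ with $u,v$ odd and $|u|,|v|<L$. Consider the memoryless channel

$$Y=(X+N)e^{i\Theta},\qquad N\sim\mathcal N_{\mathbb C}(0,2\sigma_{\rm n}^2),\tag{1}$$

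where $X,N,\Theta$ are independent and $\Theta\in[-\pi,\pi)$ is a centered wrapped Gaussian with parameter $\sigma\in[0,\infty]$. The value $\sigma=0$ gives the AWGN channel, and $\sigma=\infty$ (uniform phase) gives the noncoherent channel. The decomposition of [1] is

$$I(X;Y)=\underbrace{I(|X|;|Y|)}_{A}+\underbrace{I(\angle X;\angle Y\mid|X|)}_{P}+\underbrace{I(|X|;\angle Y\mid|Y|)}_{I_{\rm I}}+\underbrace{I(\angle X;|Y|\mid|X|,\angle Y)}_{I_{\rm II}}.\tag{2}$$

We write $\log$ for $\log_2$ and set

$$\delta=\sigma_{\rm n}/L,\qquad\tau=\min(1,\sigma+\delta),\qquad\lambda=\ln\ln M.\tag{3}$$

The SNR equals $(1-1/M)/(3\delta^2)$, and $\tau$ is the angular resolution of the channel.

Our reference is the continuous input $LU$, where $U$ is uniform on the square $[-1,1]^2$. Its mutual information $I^\square$ and its terms $A^\square,P^\square,I^\square_{\rm I},I^\square_{\rm II}$ depend only on $\delta$ and $\sigma$. The fraction of the circle of radius $\rho$ that lies in the square is

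$$\ell(\rho)=1\quad(\rho\le1),\qquad\ell(\rho)=1-\tfrac4\pi\arccos\tfrac1\rho\quad(1\le\rho\le\sqrt2),\tag{4}$$

and $|U|$ has density $\frac\pi2\rho\,\ell(\rho)$. With $\gamma$ the Euler constant and $p$ running over primes, define

$$\begin{aligned}c_0={}&2+\gamma+\ln\frac\pi8+\sum_{p\equiv3\,(4)}\ln(1-p^{-2})\\&+\sum_{p\equiv1\,(4)}\Big[2\ln\big(1-\tfrac1p\big)+\big(1-\tfrac1p\big)^2\sum_{k\ge1}\frac{(k+1)\log(k+1)}{p^k}\Big]\approx1.472,\\c={}&c_0+\mathbb E\log\ell(|U|)\approx1.172.\end{aligned}\tag{5}$$

Our main result is the following. *Let $\Pi$ be Poisson distributed with mean $\lambda+c$, and put $\alpha=\Pr\{\Pi\le\log M-A^\square\}$. As $M\to\infty$, uniformly in $\delta\in(0,\infty)$ and $\sigma\in[0,\infty]$,*

$$A=\mathbb E\min(A^\square,\ \log M-\Pi)-\alpha\log\alpha+o(1),\tag{6}$$

$$P=\mathbb E\min(P^\square,\ \Pi)+o(1),\tag{7}$$

$$I_{\rm II}=I_{\rm II}^\square+o(1).\tag{8}$$

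*For $\sigma=0$, the remaining term $I_{\rm I}$ follows from (2) and*

$$I(X;Y)=I^\square-2\big(1-h(N')\big)+o(1),\tag{9}$$

*where $N'$ is $\Re N$ reduced modulo 2 to $[-1,1)$.*

In words, about $\Pi$ of the $\log M$ bits of a symbol select a point on a ring, and the others select the ring. Each sub-channel behaves as it does for a continuous input until its share of the bits is exhausted. The correction $-\alpha\log\alpha$ appears when well-populated rings stand out from the noise while the other rings merge into a smooth background of mass $\alpha$.

Because the error is uniform, we may let $\delta\to0$ in (7) with $\sigma=0$. This gives the saturation levels

$$H(\angle X\mid|X|)=\log M-H(|X|)=\ln\ln M+c+o(1)\ \text{ bits}.\tag{10}$$

Convergence is slow. For $M=16,64,256,1024$, counting the points on each ring gives $2.50$, $2.92$, $3.11$ and $3.35$ bits, while $\ln\ln M+c$ equals $2.19$, $2.60$, $2.89$ and $3.11$.

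The derivation also shows that $A^\square=\log^+(1/\delta)+O(1)$, that $P^\square=\log(1/\tau)+O(1)$, and that $I_{\rm II}$ is bounded. On the AWGN channel there are therefore four regimes. They are listed below to within $O(\sqrt\lambda)$ bits, with $x=\frac12\log\mathrm{SNR}$ and $4^\lambda=(\ln M)^{2\ln2}$.

| SNR range | Amplitude term | Phase term | Mixed term I |
|---|---|---|---|
| $1$ to $4^\lambda$ | $x$ | $x$ | $0$ |
| $4^\lambda$ to $M$ | $x$ | $\lambda$ | $x-\lambda$ |
| $M$ to $M^2/4^\lambda$ | $x$ | $\lambda$ | $\log M-x-\lambda$ |
| above $M^2/4^\lambda$ | $\log M-\lambda$ | $\lambda$ | $0$ |

The total rate follows that of the continuous input up to an SNR of order $M$, but the individual terms depart from it at a polylogarithmic SNR. Mixed term I has maximum $\frac12\log M-\ln\ln M+O(1)$, attained to this accuracy at $\mathrm{SNR}=M$. There, the lower bound $A+P$ captures asymptotically only half of the information.

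## III. Decomposition for the QAM Input

It suffices to prove (6)–(9) along an arbitrary sequence $(M,\delta,\sigma)$ with $M\to\infty$. Passing to a subsequence, we assume that $\delta\to\delta_0\in[0,\infty]$, that $\sigma$ converges in $[0,\infty]$, and that $\alpha\to\alpha_0$. If $\delta_0=\infty$, the AWGN capacity tends to zero and so do both sides of each formula. We therefore take $\delta_0<\infty$.

We write $f\ll g$ for $f=O(g)$, with absolute constants unless indicated. We put $T=\exp(\lambda^{1/4})$. Finally, $G$ is the noise $N/\sigma_{\rm n}$ rotated by $-\angle X$, which is independent of $X$.

### A. Ring Statistics

Let $r(n)$ be the number of Gaussian integers of norm $n$. Every ring has the form $|z|^2=2n$ with $n<M$ odd. It carries $r(n)$ lattice points, all with odd coordinates, of which $m(n)$ lie in the square. Its normalized radius is $\rho(n)=\sqrt{2n/M}$.

Let $\nu_n$ be the uniform distribution on the phases of all $r(n)$ points, and let $D_n$ be its discrepancy over arcs. For the ring of the transmitted symbol we write $R,m,\rho,\nu$, and we set

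$$K=\log R,\qquad\tilde K=K+\mathbb E\log\ell(|U|).$$

Let $N_\eta(z)$ count the lattice points $w\ne z$ with $|w|=|z|$ within an angle $\eta$ of $z$. Appendix A proves that

$$\mathbb E\big[R\,|\hat\nu(j)|^2\big]\ll\ln(2|j|)\qquad(j\ne0),\tag{11}$$

$$\sum_{n<M,\ n\text{ odd}}r(n)D_n\ll M(\ln M)^{-1/5},\tag{12}$$

$$\sum_{0<|z|\le x}\frac{N_\eta(z)}{r(|z|^2)}\ll\eta x^2\qquad(\eta,x>0).\tag{13}$$

For pairs of constellation points and all $Q,D>0$, it shows that

$$\#\big\{(z,w):0<\big||z|^2-|w|^2\big|\le Q,\ |z-w|\le D\big\}\ll QDL.\tag{14}$$

It also gives the limit laws

$$\big((K-\lambda)/\sqrt\lambda,\ \rho\big)\Rightarrow\mathcal N_{\mathbb R}(0,1)\otimes\mathrm{Law}(|U|),\tag{15}$$

$$\sup_t\big|\mathbb E\min(\tilde K,t)-\mathbb E\min(\Pi,t)\big|\to0.\tag{16}$$

Next, suppose that $Q\to\infty$, $Q\le\ln M$ and $2^t=o(Q)$. Put $a_n=r(n)$ if $n<M$ is odd and $r(n)\le2^t$, and $a_n=0$ otherwise. With $\Phi$ the standard normal distribution function, Appendix B proves that

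$$\int_0^M\Big|\frac1Q\sum_{y<n\le y+Q}a_n-\frac\pi2\,\Phi\Big(\frac{t-\lambda}{\sqrt\lambda}\Big)\Big|\,dy=o(M).\tag{17}$$

Direct counting gives $\mathbb E[R/m]\ll1$ and $\Pr\{\rho\le\epsilon\}+\Pr\{\ell(\rho)\le\epsilon\}\ll\epsilon^2$. Hence $\log(R/m)$ and

$$\Lambda(\rho)=1+|\log\rho|+|\log\ell(\rho)|$$

have bounded second moments. By (12), $\log(m/R)-\log\ell(\rho)\to0$ in probability.

### B. Entropy Estimates

We use three elementary tools. First, if $f$ and $g$ are densities on the line whose $L^2$ norms and first absolute moments are at most $C$, then

$$|h(f)-h(g)|\ll_C\|f-g\|_1^{1/4}.\tag{18}$$

To prove this, put $w=|f-g|$ and observe that $|f\log f-g\log g|\ll w^{3/4}+w^{1/2}(f+g)$. Apply the Cauchy–Schwarz inequality to the second term, and Hölder's inequality to $w^{3/4}=w^{1/4}\cdot(w(1+|y|))^{1/2}\cdot(1+|y|)^{-1/2}$.

Second, a random variable $V$ with density $q$ satisfies, for every set $S$ of Lebesgue measure $|S|$,

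$$\Pr\{q(V)\le\epsilon\}\le\epsilon|S|+\Pr\{V\notin S\}.\tag{19}$$

Third, call a sequence of random variables $W$ *neutral* if it is uniformly integrable and $\sup_{t\le\infty}|\mathbb E[W\mathbf 1\{K\le t\}]|\to0$. Sums of neutral sequences are neutral. So are:

- uniformly integrable sequences that tend to zero in probability;
- uniformly integrable sequences with $\mathbb E[W\mid|X|]=0$;
- sequences $w(\rho)-\mathbb Ew(|U|)$, where the functions $w$ satisfy $|w|\ll\Lambda$ and are equicontinuous on compact subsets of $(0,\sqrt2)$.

The last case follows from (15) by approximation with step functions. For neutral $W_1,W_2$ and any real sequence $t$,

$$\mathbb E\min(\tilde K+W_1,\ t+W_2)=\mathbb E\min(\Pi,t)+o(1).\tag{20}$$

Indeed, the minimum on the left differs from

$$\min(\tilde K,t)+W_1\mathbf 1\{\tilde K\le t\}+W_2\mathbf 1\{\tilde K>t\}$$

by at most $2(|W_1|+|W_2|)$, and only when $|\tilde K-t|\le|W_1|+|W_2|$. This event has vanishing probability by (15), so (20) follows from (16).

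### C. Amplitude Term

Given $\rho$, the normalized output amplitude $V=|Y|/L=|\rho+\delta G|$ has a Ricean density $\kappa_\rho$. It satisfies

$$\kappa_\rho\ll1/\delta,\qquad\|\kappa_\rho-\kappa_{\rho'}\|_1\le|\rho-\rho'|/\delta.\tag{21}$$

The density of $|a+G|-a$ depends continuously on $a\in[0,\infty]$, with a Gaussian limit. By (18), $h(\kappa_\rho)-\log\delta$ is therefore a continuous function of $\rho/\delta\in[0,\infty]$. With $b=\mathbb Eh(\kappa_{|U|})$, it follows that $h(\kappa_\rho)-b$ is neutral.

Let $q$ be the density of $V$, and $f$ that of $|U+\delta_0G|$. The density of $|U+\delta G|$ is at most $\pi v/2$ at $v$ and converges to $f$ in $L^1$. Hence

$$A=h(q)-b+o(1),\qquad A^\square=h(f)-b+o(1)=\log(1/\delta)+O(1).\tag{22}$$

*1) Separating the transmitted ring.* Write $q(V)=q_0+q_1$, where $q_0=(m/M)\kappa_\rho(V)$ and $q_1$ comes from the other rings. Since $|V-\rho|\le\delta|G|$, (21) gives

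$$\int\kappa_\rho\kappa_{\rho'}\ll\delta^{-1}e^{-(\rho-\rho')^2/(8\delta^2)}.$$

By (14), there are $O(j\delta M^2)$ pairs of points with $0<|\rho-\rho'|\le j\delta$. Summing over $j\ge1$ yields $\mathbb Eq_1\ll1$.

Now put $Z=\log q(V)-\log^+q_0$. Then

$$\min(0,\log q(V))\le Z\le\log(1+q_1).$$

By (19), $\Pr\{q(V)\le\epsilon\}\ll\epsilon^{1/2}$ along our sequence, so $Z$ is uniformly integrable. In the same way, (19) and (21) show that $\log(\delta\kappa_\rho(V))$ is uniformly integrable.

*2) Light and heavy rings.* Put $Q_0=\min(M\delta,\ln M)$. Call a ring *light* if $r(n)\le Q_0/T$, and *heavy* if $r(n)\ge M\delta T$. Since $\log T=o(\sqrt\lambda)$, (15) and (22) show that the transmitted ring is light with probability $\alpha_0+o(1)$ and heavy with probability $1-\alpha_0+o(1)$.

We claim that the part $q_{\rm light}$ of $q$ due to light rings satisfies

$$\|q_{\rm light}-\alpha_0f\|_1\to0.\tag{23}$$

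This is immediate if $\alpha_0=0$. Otherwise (17) applies with $Q=Q_0/\sqrt T$ and $2^t=Q_0/T$. The $L^1$-valued function $F(y)=\ell(\rho(y))\kappa_{\rho(y)}$ has norm at most one. By (21), it varies by $o(1)$ over intervals of length $Q$ in $[\epsilon M,M]$, for each fixed $\epsilon>0$. Using (12), this slow variation, and then (17), we obtain

$$q_{\rm light}\simeq\frac1M\sum_na_nF(n)\simeq\frac1{MQ}\int_0^MF(y)\sum_{y<n\le y+Q}a_n\,dy\simeq\alpha_0\int_0^{\sqrt2}\frac\pi2\rho\,\ell(\rho)\kappa_\rho\,d\rho,$$

where each step has an error $o(1)$ in $L^1$. The last integral is the density of $|U+\delta G|$, which proves (23).

There are $O(1/(\delta T))$ heavy rings, because $\sum_{n<M}r(n)\ll M$. Their contribution to $q$ has mass $o(1)$ outside the $\delta\sqrt T$-neighborhoods of their radii, and these neighborhoods have total length $O(T^{-1/2})$. The rings that are neither light nor heavy have mass $o(1)$. Thus $q\to\alpha_0f$ in Lebesgue measure.

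*3) Output entropy.* On the heavy event, $q_0\to\infty$ in probability, so $Z\to0$ in probability. On the light event, $q_0\ll1/T$, so $Z=\log q(V)$. By (23), convergence in measure and uniform integrability, $\mathbb EZ\to\int\alpha_0f\log(\alpha_0f)$. Therefore

$$-h(q)=\mathbb E\log^+q_0+\alpha\log\alpha-\alpha h(f)+o(1).\tag{24}$$

Moreover, $\log q_0=\tilde K-\log M-b+W$, where

$$\begin{aligned}W={}&\big[\log(m/R)-\log\ell(\rho)\big]+\big[\log\ell(\rho)-\mathbb E\log\ell(|U|)\big]\\&+\big[\log\kappa_\rho(V)+h(\kappa_\rho)\big]+\big[b-h(\kappa_\rho)\big].\end{aligned}$$

Each bracket is neutral. Put $t_0=\log M-A^\square$. From (16), (20) and (22),

$$\mathbb E\log^+q_0=\mathbb E\big(\Pi-t_0-h(f)\big)^++o(1)=\mathbb E(\Pi-t_0)^+-(1-\alpha)h(f)+o(1).$$

The second equality holds because $\Pi$ gives vanishing probability to intervals of bounded length. Inserting this in (24) and (22) gives

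$$A=A^\square-\mathbb E(\Pi-t_0)^+-\alpha\log\alpha+o(1),$$

which is (6).

### D. Phase Term

Given $\rho$, we have $\angle Y=\angle X+\Xi$ modulo $2\pi$. The phase error $\Xi=\Theta+\angle(\rho+\delta G)$, taken in $[-\pi,\pi)$, is conditionally independent of $\angle X$. Let $k_\rho$ be its density.

The density of $\angle(\rho+\delta G)$ increases with the cosine of its argument and has maximum $O(1+\rho/\delta)$. The wrapped Gaussian density has total variation $O(1/\sigma)$. Convolution does not increase total variation, so the total variation and the maximum of $k_\rho$ are $O(1/\tau)$. Using also $|\angle(1+w)|\le\pi|w|$, we find

$$|\hat k_\rho(j)|\ll\min\Big(1,\frac1{|j|\tau}\Big),\qquad|\Xi|\le|\Theta|+\frac{\pi\delta|G|}\rho,\qquad\mathbb E\big[|\Xi|\bigm|\rho\big]\ll\frac\tau\rho.\tag{25}$$

Let $\mu$ be the conditional law of $\angle X$ on its ring, and let $u_\rho$ be that of $\angle U$ given $|U|=\rho$. Then $P=\mathbb EJ$ and $P^\square=\mathbb EJ^\square(|U|)$, where

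$$J=h(\mu*k_\rho)-h(k_\rho),\qquad J^\square(\rho)=h(u_\rho*k_\rho)-h(k_\rho).$$

Since $\log(2\pi\ell(\rho))\le h(u_\rho*k_\rho)\le\log2\pi$, the bounds on $k_\rho$ give

$$J^\square(\rho)=\log(1/\tau)+O(\Lambda(\rho)),\qquad J\le\min\big(\log m,\ \log(1/\tau)+O(1)\big).\tag{26}$$

The distance $\|k_\rho-k_{\rho'}\|_1$ is at most the $L^1$ distance between the densities of $G/\rho$ and $G/\rho'$. Applying (18) to $u_\rho*k_\rho$ and to the density of $\Xi/\tau$ shows that $J^\square$ is equicontinuous on compact subsets of $(0,\sqrt2)$. Thus $J^\square(\rho)-P^\square$ is neutral.

*1) A lower bound.* We use the guessing argument of [15]. Order the constellation points on the ring by their angular distance from $\angle Y$. At most $N_{2|\Xi|}(X)$ of them precede $X$. The geometric law maximizes entropy for a given mean, so

$$J\ge\log m-g(\bar N),\qquad\bar N=\mathbb E\big[N_{2|\Xi|}(X)\bigm||X|\big],\tag{27}$$

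where $g(x)=(1+x)\log(1+x)-x\log x\le\log(1+x)+\log e$.

Condition on $\Theta$ and $G$, and apply (13) and (25) on each shell $2^{-k}<\rho\le2^{1-k}$. Together with $\bar N\le R$, this gives

$$\mathbb E[\bar N/R]\ll\min\Big(1,\ \sum_{k\ge0}4^{-k}(\sigma+2^k\delta)\Big)\ll\tau.\tag{28}$$

Now $1+\bar N\le\max(1,R\tau)\,(1+\bar N/(R\tau))$. By (26)–(28), $J-\min(K,\log(1/\tau))$ therefore has bounded second moment, and so does

$$Z'=J-\min\big(\log m,J^\square(\rho)\big).$$

We show that $Z'\to0$ in probability. By (15), it suffices to consider the events $R\tau\le1/T$ and $R\tau\ge T$.

*2) Sparse rings.* On the event $R\tau\le1/T$, (28) gives $\bar N\to0$ in probability, and hence $J-\log m\to0$. By (26), the minimum in $Z'$ is $\log m$ except with vanishing probability.

*3) Dense rings.* On the event $R\tau\ge T$, the minimum is $J^\square(\rho)$ except with vanishing probability. We may assume $\tau\ge1/\ln M$, since otherwise the event itself has vanishing probability. Choose $\eta\asymp\tau/\sqrt T$ with $2\pi/\eta$ an integer, and put

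$$\Delta=\sum_{j\ne0}|\hat\nu(j)|^2\min\big(1,(j\eta)^{-2}\big).$$

By (11), $\mathbb E[R\Delta]\ll\lambda/\eta$. Hence $\mathbb E[\Delta\,\mathbf 1\{R\tau\ge T\}]\ll\lambda/\sqrt T\to0$.

Partition the circle into arcs $C$ of length $\eta$. By Parseval's identity, the average of $\sum_C|\nu(C)-\eta/2\pi|$ over rotations of the partition is $O(\sqrt\Delta)$. Fix a rotation for which this bound holds. The measure $\mu$ is $(R/m)\nu$ restricted to the square, whose boundary cuts at most eight of the arcs. It follows that $\sum_C|\mu(C)-u_\rho(C)|\to0$ in probability on the dense event.

Moving mass within the arcs changes a convolution with $k_\rho$ by $O(\eta/\tau)$ in $L^1$. Hence $\|\mu*k_\rho-u_\rho*k_\rho\|_1\to0$ in probability on this event. Also, by (25),

$$\|\mu*k_\rho\|_2\le\frac Rm\|\nu*k_\rho\|_2\ll\frac Rm\sqrt{1+\Delta},\qquad u_\rho*k_\rho\ll\frac1{\ell(\rho)},$$

and both bounds are bounded in probability there. By (18), $J-J^\square(\rho)\to0$ in probability.

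We have shown that $P=\mathbb E\min(\log m,J^\square(\rho))+o(1)$. Since $\log m-\tilde K$ and $J^\square(\rho)-P^\square$ are neutral, (20) gives (7).

### E. Mixed Terms

*1) Mixed term II.* For any input, revealing $\Theta$ gives $I_{\rm II}\le\mathbb E\,\iota(\rho/\delta)$, where

$$\iota(a)=I\big(|a+G|;\angle(a+G)\big)=h(|a+G|)+h(\angle(a+G))+\mathbb E\log|a+G|-\log(2\pi e).$$

The variance of $|a+G|$ and the second moment of $a\,\angle(a+G)$ are bounded, and both tend to one as $a\to\infty$. Also $\mathbb E\log|a+G|\le\log(a+2)$. Maximum entropy bounds then show that $\iota$ is bounded and that $\iota(a)\to0$. If $\delta_0=0$, both $I_{\rm II}$ and $I^\square_{\rm II}$ therefore tend to zero.

If $\delta_0>0$, the densities of $Y/L$ are bounded and equicontinuous, with uniformly Gaussian tails. Mutual information is then jointly continuous in $\delta$, the law of $\Theta$ and the input law on the closed square. By (12), $\mu$ is weakly close to $u_\rho$ with probability tending to one. Hence

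$$P+I_{\rm II}=I(X;Y\mid|X|)=P^\square+I^\square_{\rm II}+o(1).$$

Here $P^\square$ is bounded, so (7) gives $P=P^\square+o(1)$. This proves (8).

*2) Mixed term I.* It remains to check (9), which is a routine computation for the two quadratures. If $\delta_0>0$, then $h(N')\to1$ and continuity applies again.

If $\delta_0=0$, write $\Re N=N'+2B$ with $B$ an integer. Then $h(\Re Y)=h(N')+H(\Re X+2B\mid N')$, and

$$\log L\le H(\Re X+2B\mid N')\le H(\Re X+2B)=h(L\,\Re U+2B)-1=\log L+o(1)$$

by (18). Likewise $h(L\,\Re U+\Re N)=\log L+1+o(1)$. Subtracting and doubling gives (9).

## IV. Partially Coherent Channels

### A. Information Rate

With phase noise, the quadratures no longer separate and (9) is unavailable. We show instead that, *uniformly in $M\ge16$, $0<\delta\le1$ and $\sigma\in[0,\infty]$,*

$$I(X;Y)=\mathbb E\min\Big(\log M,\ \log\frac1{\delta\tau},\ \log\frac M\tau-\Pi\Big)+O(1).\tag{29}$$

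The three entries are the limits set by the size of the constellation, by the resolution of the channel and by the ring structure. Together with (6)–(8), this determines mixed term I for every $\sigma$, though only to within a bounded error. By (16), it suffices to prove (29) with $K$ in place of $\Pi$.

*1) Upper bound.* Let $p$ denote densities of $\tilde Y=Y/L$. We have $p(y\mid X)\ll\delta^{-2}$. Integrating the Gaussian kernel against the density of $\Theta$ also gives $p(y\mid X)\ll(1+1/\sigma)/(\delta\rho)$. Hence $p(y\mid X)\ll1/(\delta\tau\rho)$. Furthermore,

$$p(\tilde Y)\ge\frac1M\,p(\tilde Y\mid X),\qquad p(\tilde Y)\ge\frac mM\,p(\tilde Y\mid|X|).$$

Apply (19) with discs, and conditionally with the annuli $||y|-\rho|\le t\delta$, whose area is $O(t^2\delta)$ for $t\ge1$. This shows that the negative parts of $\log p(\tilde Y)$ and $\log(\delta\,p(\tilde Y\mid|X|))$ have bounded means.

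The information density $\log[p(\tilde Y\mid X)/p(\tilde Y)]$ is thus at most each of $\log M$, $\log(1/(\delta\tau))$ and $\log(M/\tau)-K$, up to a nonnegative variable of bounded mean. Taking expectations gives the upper bound.

*2) Lower bound.* Define the metric

$$d(y,w)=\max\Big(\frac{||y|-|w||}{\sigma_{\rm n}},\ \frac{|\angle(y/w)|}\tau\Big),$$

and use an auxiliary posterior on the constellation proportional to $(1+d(Y,w))^{-4}$. By the triangle inequality,

$$H(X\mid Y)\le8\,\mathbb E\log(1+d(X,Y))+\mathbb E\log S,\qquad S=\sum_w(1+d(X,w))^{-4}.$$

The first term is bounded by (25). Within distance $j$ of $X$ there are at most $N_{j\tau}(X)$ other points of the same ring. By (14), there are on average $O(j^2M\delta\tau)$ points of other rings. Using (13) and summing over $j\ge1$, we find

$$\mathbb E\Big[\frac S{1+R\tau+M\delta\tau}\Big]\ll1.$$

Jensen's inequality gives $H(X\mid Y)\le\mathbb E\log\max(1,M\delta\tau,R\tau)+O(1)$, which completes the proof of (29).

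### B. Noncoherent Channels

For $\sigma=\infty$ we have $I(X;Y)=A$, so (6) gives the information rate with vanishing error at every SNR. By (10), an envelope detector eventually loses only $\ln\ln M+c+o(1)$ of the $\log M$ bits. To approach this ceiling, however, it needs an SNR of $M^2(\ln M)^{-2\ln2+o(1)}$, which is asymptotically twice as many decibels as a coherent receiver needs.

### C. Loss Induced by Weak Phase Noise

Suppose that the additive noise is negligible, in the sense that $\delta\le1/M$. Then (6) and (10) give $A=H(|X|)+o(1)$. Since $A+I_{\rm I}\le H(|X|)$, mixed term I tends to zero, and so does mixed term II by Section III-E. Equation (7) now yields

$$\log M-I(X;Y)=\mathbb E(\Pi-P^\square)^++o(1).\tag{30}$$

For $\sigma=(\ln M)^{-\beta}$ with fixed $\beta\ge0$, we have $P^\square=\beta\lambda/\ln2+O(1)$. Therefore

$$\log M-I(X;Y)=\begin{cases}(1-\beta/\ln2)\,\lambda+O(1),&\beta<\ln2,\\ \sqrt{\lambda/(2\pi)}+O(1),&\beta=\ln2,\\ o(1),&\beta>\ln2.\end{cases}\tag{31}$$

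Neighboring QAM points are typically separated by angles of order $M^{-1/2}$. Far stronger phase noise is harmless here, because only points on the same ring can be confused.

## V. Conclusion

We have determined the polar decomposition of equiprobable square $M$-QAM on the AWGN channel, with an error that vanishes uniformly in the SNR as $M\to\infty$. The phase of a symbol carries only about $\ln\ln M$ bits once its amplitude is known. As a result, mixed term I can be as large as the amplitude term to leading order, and the continuous approximation fails for the individual terms long before it fails for their sum.

The same Poisson variable governs the rate under memoryless wrapped Gaussian phase noise. We obtained that rate with vanishing error for the coherent channel, for the noncoherent channel and for negligible additive noise. In the remaining range, the bounded term in (29) is not determined.

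## Appendix A: Lattice Points on Circles

Below, $\chi$ is the nontrivial character modulo 4, so that $r(n)=4\sum_{k\mid n}\chi(k)$.

### A. Trigonometric Moments

We follow the method of [11], [12]. The coefficients $\hat\nu_n(j)$ vanish unless $4\mid j$. For $j\ge1$ we have $r(n)|\hat\nu_n(4j)|=4|S_j(n)|$, where

$$S_j(n)=\frac14\sum_{|z|^2=n}(z/|z|)^{4j}.$$

This function is real, multiplicative and bounded in modulus by the divisor function. For odd primes, $S_j(p)^2=1+\chi(p)+S_{2j}(p)$.

Comparison with the integral over a disc, which vanishes, gives $\sum_{n\le y}S_{2j}(n)\ll\min(y,j\sqrt y)$. Hence $\sum_nS_{2j}(n)n^{-s}\ll\ln2j$ for $1<s\le2$. Taking logarithms in the Euler product at $s=1+1/\ln M$, we obtain

$$\sum_{p\le M}\frac{S_{2j}(p)}p\le\ln\ln3j+O(1).$$

A nonnegative multiplicative function $F$ bounded by the square of the divisor function satisfies [16]

$$\sum_{n\le M}F(n)\ll\frac M{\ln M}\exp\sum_{p\le M}\frac{F(p)}p.$$

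Thus $\sum_{n\le M}S_j(n)^2\ll M\ln2j$. Since $m(n)\le r(n)$, this proves (11).

By Landau's theorem, $O(M/\sqrt{\ln M})$ integers $n<M$ have $r(n)>0$. The Cauchy–Schwarz inequality gives $\sum_nr(n)|\hat\nu_n(j)|\ll M(\ln M)^{-1/4}\sqrt{\ln2j}$. The Erdős–Turán inequality $D_n\ll1/J+\sum_{j\le J}|\hat\nu_n(j)|/j$ with $J=\lceil\ln M\rceil$ now proves (12).

### B. Close Pairs

To prove (13), we may assume $\eta<1$. If $|z|=|w|$, removing a greatest common divisor gives $z=gu$ and $w=\varepsilon g\bar u$ with a unit $\varepsilon$. If also $0<|\angle(z/w)|\le\eta$, then $u$ lies at a distance between $1/\sqrt2$ and $\eta|u|/2$ from an axis or a diagonal.

For $2^k\le|u|<2^{k+1}$, the possible $u$ are covered by $O(1/\eta)$ squares of side $S_1=4\eta2^k$. The possible $g$ lie in one square of side $S_2=2x2^{-k}$. Only values of $k$ with $S_1,S_2\ge2$ occur.

Form a random set $\mathcal P$ by including each prime $p\equiv1\pmod4$ independently with probability $1/2$. The weight $1/r(|z|^2)$ is at most the probability that neither $|g|^2$ nor $|u|^2$ has a factor in $\mathcal P$. By the upper-bound sieve [17, Ch. 2], an axis-parallel square of side $S\ge2$ contains

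$$O\Big(S^2\prod_{p\in\mathcal P,\ p\le S}(1-2/p)\Big)$$

lattice points whose norm has no such factor, uniformly in $\mathcal P$. By Mertens' estimate, the mean of the product of the two sieve factors is $O((\ln S_1\ln S_2)^{-1/2})$.

Since $S_1S_2=8\eta x$, the sum in (13) is

$$\ll\eta x^2\sum_k(\log S_1\log S_2)^{-1/2}.$$

The two logarithms are at least one, have a fixed sum, and change by one with $k$. The last sum is therefore bounded, which proves (13).

To prove (14), regard $a=z-w$ and $b=z+w$ as integer vectors, so that $|z|^2-|w|^2=\langle a,b\rangle$. Fix $a\ne0$, and let $d$ be the greatest common divisor of its coordinates. The inner product has at most $2Q/d$ admissible values. Each confines $b$ to a line with lattice spacing $|a|/d$, leaving $O(Ld/|a|)$ choices. Summing $QL/|a|$ over $0<|a|\le D$ gives (14).

### C. Distribution of the Ring Size

Put $\xi=e^{iu}$ for real $u$. The Dirichlet series of $r(n)e^{iu\log r(n)}$ over odd $n$ equals $4\xi^2(\zeta(s)L(s,\chi))^\xi$ times an Euler product that is holomorphic and bounded for $\Re s\ge3/4$, uniformly in $u$. The Selberg–Delange theorem [9, Ch. II.5] therefore gives, uniformly in $u$,

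$$\sum_{n\le x,\ n\text{ odd}}r(n)e^{iu\log r(n)}=\frac\pi2x(\ln x)^{\xi-1}\big(\psi(u)+O(1/\ln x)\big),\tag{32}$$

where

$$\psi(u)=\frac{\xi^2}{\Gamma(\xi)}\Big(\frac\pi8\prod_{p\equiv3\,(4)}(1-p^{-2})\Big)^{\xi-1}\prod_{p\equiv1\,(4)}\Big[\big(1-\tfrac1p\big)^{2\xi}\sum_{k\ge0}\frac{(k+1)e^{iu\log(k+1)}}{p^k}\Big].$$

The function $\psi$ is bounded, and differentiation shows that $\psi(u)=1+ic_0u+O(u^2)$.

Put $\epsilon=(\ln M)^{-1/10}$. Replace $m(n)$ by $\ell(\rho(n))r(n)$ using (12), and sum by parts in (32). For every $\rho_0$,

$$\mathbb E\big[e^{iuK}\mathbf 1\{\rho\le\rho_0\}\big]=\Pr\{|U|\le\rho_0\}\,e^{\lambda(\xi-1)}\psi(u)+O(\epsilon^2).$$

Scaling $u$ by $\lambda^{-1/2}$ proves (15). Taking $\rho_0=\sqrt2$ gives

$$\big|\mathbb Ee^{iu\tilde K}-\mathbb Ee^{iu\Pi}\big|\ll e^{-\lambda(1-\cos u)}\min(1,u^2)+\epsilon^2.\tag{33}$$

From $\sum_{n\le M}r(n)^2\ll M\ln M$ we get $\mathbb ER\ll\ln M$, and hence $\mathbb E\tilde K^2\ll\lambda^2$. Now apply the identity

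$$\mathbb E|W-t|=\frac2\pi\int_0^\infty\frac{1-\Re\,\mathbb Ee^{iu(W-t)}}{u^2}\,du$$

to $W=\tilde K$ and $W=\Pi$, first for $|t|\le\lambda^3$. The range $u\le\epsilon$ contributes $O(\epsilon\lambda^6)$ to each. By (33), the remaining integrals differ by $O(\lambda^{-1/2}+\epsilon)$.

Moving $t$ beyond $\pm\lambda^3$ changes the difference by $O(1/\lambda)$, because of the second moment bounds. So $\mathbb E|\tilde K-t|-\mathbb E|\Pi-t|\to0$ uniformly in $t$, and letting $t\to-\infty$ shows that the means agree to within $o(1)$. Since $2\min(W,t)=W+t-|W-t|$, this proves (16).

## Appendix B: Sums of Two Squares in Short Intervals

Estimate (17) is an analogue for $r(n)$ of Sun's result on divisor functions [14], where the same kind of truncation appears. Sun uses the Matomäki–Radziwiłł method. We instead compute a variance from shifted correlations.

### A. A Shifted Correlation

We use Tolev's theorem [18] in the following form. If $\eta_a(q)$ counts the solutions of $u^2+v^2\equiv a\pmod q$, then for every $\epsilon>0$,

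$$\sum_{n\le x,\ n\equiv a\,(q)}r(n)=\pi\frac{\eta_a(q)}{q^2}x+O_\epsilon\big((a,q)^{1/2}(q^{1/2}+x^{1/3})(qx)^\epsilon\big).\tag{34}$$

Let $4\mid l$ and $0<l\le\ln M$. Let $d,e\le M^{o(1)}$ be composed of primes $p\equiv1\pmod4$ exceeding $\ln M$. Let $C(d,e)$ be the sum of $r(n_1)r(n_2)$ over odd positive $n_1,n_2$ with $en_2-dn_1=l$ and $dn_1\le M$. It vanishes if $(d,e)>1$. Otherwise we claim that

$$C(d,e)=\mathfrak S(l)\frac M{de}\prod_{p\mid de}\frac p{p+1}+O(M^{5/6+o(1)}),\qquad\mathfrak S(l)=8\sum_{k\mid l,\ k\text{ odd}}\frac1k.\tag{35}$$

The asymptotic formula for $d=e=1$ is due to Estermann [19].

To prove (35), note that only $n_1\equiv n_2\equiv1\pmod4$ contribute. For such $n_2$,

$$r(n_2)=8\sum_{k\mid n_2,\ k^2<n_2}\chi(k),$$

apart from a bounded term at squares, which contributes $M^{1/2+o(1)}$ in total. An odd $k$ can occur only if $(k,d)=1$. It restricts $n_1$ to the range $ek^2-l<dn_1\le M$ and to one class $a$ modulo $4ek$, with $(a,4ek)\le l$.

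Let $c_j(l)$ be the Ramanujan sum and put $\vartheta(q)=\sum_{j\mid q}\chi(j)c_j(l)/j$. Evaluation of the quadratic Gauss sums gives $\eta_a(4ek)=8ek\,\vartheta(ek)$. Summing (34) over $k\ll\sqrt M$ yields

$$C(d,e)=\frac{4\pi M}{de}\sum_{(k,d)=1}\frac{\chi(k)\vartheta(ek)}k\Big(1-\frac{ek^2}M\Big)^++O(M^{5/6+o(1)}).$$

Expand $\vartheta$, use $|c_j(l)|\le l$, and bound the resulting character sums modulo $4d$ by $O(d)$. This gives

$$\sum_{k\le y,\ (k,d)=1}\chi(k)\vartheta(ek)\ll dl\ln(2ey).$$

By partial summation, the cutoff can therefore be removed within the stated error. The completed series is the limit at $s=1$ of the corresponding Dirichlet series, which has an Euler product. For $d=e=1$ its value is

$$L(1,\chi)\sum_{j\text{ odd}}\frac{c_j(l)}{j^2}=\frac{\mathfrak S(l)}{4\pi}.$$

For $p\mid de$ we have $\vartheta(p^k)=1-1/p$ for all $k\ge1$, and the Euler factor $1+1/p$ is replaced by $1$. This proves (35).

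### B. Independence of Nearby Rings

Consider the primes $p\equiv1\pmod4$ with $\ln M<p\le M^{1/\lambda}$. Let $\omega(z)$ count the Gaussian prime ideals above these primes that divide $z$.

Choose uniformly a pair $(z,w)$ with odd norms, $|z|^2\le M$ and $|w|^2-|z|^2=l$. The number of pairs in which $z$ and $w$ are divisible by prescribed ideals of norms $d$ and $e$ is $C(d,e)$. A fixed mixed moment of $(\omega(z),\omega(w))$ is a sum of $M^{o(1)}$ ratios $C(d,e)/C(1,1)$.

By (35), this moment agrees to within $M^{-1/6+o(1)}$ with the corresponding moment of a sum of independent vectors $(A_p,B_p)\in\{0,1,2\}^2$, where

$$A_pB_p=0,\qquad\mathbb EA_p=\mathbb EB_p=\frac2{p+1},\qquad\Pr\{A_p=2\}=\Pr\{B_p=2\}=\frac1{p(p+1)}.$$

The two coordinates of this sum have means and variances $\lambda+O(\ln\lambda)$, and their covariance is $O(1)$. The summands are bounded, so the normalized moments tend to those of two independent standard Gaussians. Put $\phi=\Phi((t-\lambda)/\sqrt\lambda)$. The method of moments gives, uniformly in $l$ and $t$,

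$$\#\{(z,w):\omega(z)\le t,\ \omega(w)\le t\}=(\phi^2+o(1))\,\mathfrak S(l)M.\tag{36}$$

### C. The Variance

Let $z$ be uniform among the Gaussian integers of odd norm below $M$, and let $v_p$ be the exponent of $p$ in $|z|^2$. Then

$$\log r(|z|^2)=2+\sum_{p\equiv1\,(4)}\log(1+v_p),$$

and $\Pr\{v_p\ge k\}\ll(k+1)p^{-k}$ for these primes. It follows that $\mathbb E|\log r(|z|^2)-\omega(z)|\ll\ln\lambda$. By (32), $(\log r(|z|^2)-\lambda)/\sqrt\lambda$ is asymptotically standard normal.

Let $b_n$ count those points counted by $a_n$ that also satisfy $\omega(z)\le t$. The last two facts show that

$$\sum_n(a_n-b_n)=o(M),\qquad\sum_nb_n=\frac\pi2\phi M+o(M).\tag{37}$$

Now expand

$$\int_{\mathbb R}\Big(\sum_{y<n\le y+Q}b_n\Big)^2dy=Q\sum_nb_n^2+2\sum_{0<l\le Q,\ 4\mid l}(Q-l)\sum_nb_nb_{n+l}.$$

The first term is $O(Q\,2^tM)=o(Q^2M)$. In the second we use (36), together with

$$\sum_{l\le y,\ 4\mid l}\mathfrak S(l)=8\sum_{k\text{ odd}}\frac1k\Big\lfloor\frac y{4k}\Big\rfloor\sim\frac{\pi^2}4y.$$

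The integral is therefore at most $\big((\pi\phi/2)^2+o(1)\big)Q^2M$. By (37), the mean of $Q^{-1}\sum_{y<n\le y+Q}b_n$ over $y\in[0,M]$ is $\pi\phi/2+o(1)$, so its variance tends to zero. The Cauchy–Schwarz inequality and the first part of (37) give (17).
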